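\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{prop}[theorem]{\bf Proposition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\numberwithin{equation}{section}
\def\bN{\mathbb N}
\def\bR{\mathbb R}
\def\bC{\mathbb C}
\def\bB{{\bf B}}
\def\bh{{\bf h}}
\def\cC{{\cal C}}
\def\cE{{\cal E}}
\def\cH{{\cal H}}
\def\cL{{\cal L}}
\def\cM{{\cal M}}
\def\cP{{\cal P}}
\def\cW{{\cal W}}
\def\ran{{\rm ran}\,}
\def\id{{\rm id}}
\def\tr{{\rm tr}\,}

\begin{document}

\title{\bf Refinement of Operator-valued Reproducing Kernels\\ by Sums of Four Separable Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A kernel $G$ is a {\it refinement} of a kernel $K$ if the reproducing kernel Hilbert space (RKHS) of $G$ contains that of $K$ isometrically. This paper asks which operator-valued kernels can be refined to a finite sum $\sum_jB_jk_j$ of positive operators times scalar-valued kernels, and how many terms are needed. On an infinite input space, every matrix-valued kernel with a separable RKHS has such a refinement with four terms, whatever the number of tasks. The four coefficients can be fixed in advance, and continuity can be preserved. For an infinite-dimensional output space the same holds exactly when $K$ is dominated by a scalar-valued kernel. Four terms are optimal for every output dimension from three to infinity, and three are optimal for dimension two. These results come from a characterization of the coefficient tuples that serve all kernels: the only completely positive maps decreasing every $B_j$ must be multiples of the identity. The matrix-valued kernels that have a refinement with invertible coefficients are also characterized, and for them the optimal number of terms is three.
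\end{abstract}

\noindent{\bf Keywords}: vector-valued reproducing kernel Hilbert spaces, refinement, sums of separable kernels, Hilbert-Schmidt kernels, completely positive maps, transitive families of subspaces.

\section{Introduction}

Kernel methods for multi-task learning look for a predictor in a vector-valued reproducing kernel Hilbert space (RKHS) \cite{MP}. The operator-valued kernel determines both the candidate functions and the penalty that each of them pays. Most kernels in use have the form
\begin{equation}\label{sos}
G(x,y)=\sum_{j=1}^mB_jk_j(x,y),
\end{equation}
where the scalar-valued kernels $k_j$ compare inputs and the positive operators $B_j$ couple the tasks. They are known as sums of separable kernels, or as linear models of coregionalization \cite{ARL}. The class is narrow in two respects. First, the values of (\ref{sos}) span a space of dimension at most $m$, while those of a kernel for $n$ tasks may span a space of dimension $n^2$. Decompositions of minimal length were studied in \cite{WSH}. Second, many kernels are not of the form (\ref{sos}) for any $m$. This is the phenomenon of entanglement, which was brought into kernel learning in \cite{HK}.

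The notion of refinement offers another way to compare a kernel with a class of kernels. A refinement enlarges the RKHS and leaves the norm of each old function unchanged. It was developed by Xu and Zhang \cite{XZ} for scalar-valued kernels and by Xu, Zhang and Zhang \cite{XZZ} for operator-valued ones. The latter paper is the closest earlier work. Its Section 5.4 treats the sums (\ref{sos}) with invertible coefficients, under the name of finite Hilbert-Schmidt kernels. It decides when one such sum refines another, provided that both are built from one list of scalar-valued kernels with independent spaces. Its Section 6 shows that refinement can preserve continuity and universality. Inclusions that need not preserve norms were investigated in \cite{ZZ}.

We ask whether refinement can {\it create} the structure (\ref{sos}). Does a given kernel $K$ have a refinement of this form, and how large must $m$ be? If it does, every regularization problem for $K$ is the same problem for (\ref{sos}) subject to homogeneous linear constraints. To our knowledge the question has not been considered. For matrix-valued kernels it is easy to obtain a contractive inclusion, even with $m=1$. The difficulty lies in reproducing the norm exactly.

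We show that neither of the two restrictions above survives refinement. Four terms suffice for any number of tasks. They also suffice for infinitely many tasks, under a domination condition that is plainly necessary. For each output space of dimension at least three, there is a kernel for which three terms do not suffice. We determine moreover which tuples $(B_1,\ldots,B_m)$ can be used for all kernels at once. For finitely many tasks, they are those whose ranges form a {\it transitive} family, meaning that only scalar operators leave all the ranges invariant.

Transitive families are classical objects \cite{Halmos,HRR}. In finite dimensions their least size is known from the theory of three and four subspaces \cite{Brenner,GP}, and our quadruples follow the usual graph construction; see \cite{EW} for an account. What is new in finite dimensions is their equivalence with a refinement property. In infinite dimensions our criterion involves all completely positive maps, including those that are not normal, and both bounds need arguments of their own. The criterion resembles the uniqueness condition in Arveson's boundary representations \cite{Arveson}, with inequalities in place of equalities. Its proof uses Hahn-Banach duality for matrix cones in the manner of \cite{Arveson,EfW}, together with Schur complements, or shorted operators \cite{AT}, of positive linear pencils. P\'alfia \cite{Palfia} combined these two tools to represent operator monotone functions of several variables.

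Section 2 formulates the problem and collects the facts to be used. Section 3 characterizes the coefficient tuples, and Section 4 derives the optimal number of terms. Invertible coefficients are the subject of Section 5. Section 6 gives an explicit refinement and examines smoothness and translation invariance. Section 7 contains closing remarks.

\section{Refinement by Sums of Separable Kernels}

The output space $\Lambda$ is a separable complex Hilbert space with $2\le\dim\Lambda\le\infty$. The input space $X$ is an infinite metric space, and {\it all scalar-valued kernels are required to be continuous}. An arbitrary infinite set is covered by giving it the discrete metric. Our lower bounds on the number of terms do not use the continuity of the $k_j$.

We write $\cL(\Lambda)$ and $\cL_+(\Lambda)$ for the bounded and the positive operators on $\Lambda$, and $\bN_m:=\{1,\ldots,m\}$. Inner products are linear in the first variable, and $\xi\eta^*$ is the operator $\zeta\mapsto(\zeta,\eta)\xi$. An invertible operator is one with a bounded inverse.

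A {\it kernel} is a function $K:X\times X\to\cL(\Lambda)$ all of whose finite operator matrices $[K(x_q,x_p)]_{p,q}$ are positive. Its RKHS $\cH_K$ is the Hilbert space of $\Lambda$-valued functions whose point evaluations $\delta_x$ are bounded and satisfy $K(x,y)=\delta_y\delta_x^*$. As in \cite{XZZ}, $G$ {\it refines} $K$ if $\cH_K\subseteq\cH_G$ and $\|f\|_{\cH_G}=\|f\|_{\cH_K}$ for all $f\in\cH_K$. We write $K\le G$ if $G-K$ is a kernel. The following facts are standard \cite{Aronszajn,CDTU,XZZ}.
\begin{description}
\item[(K1)] Let $J$ be a linear map from a Hilbert space $\cW$ to functions from $X$ to $\Lambda$, such that each $J_x:w\mapsto(Jw)(x)$ is bounded. Then the kernel $J_yJ_x^*$ has the RKHS $J\cW$, with the quotient norm. In particular, $J$ is isometric if it is injective.
\item[(K2)] $K\le G$ if and only if $\cH_K$ is contractively contained in $\cH_G$.
\item[(K3)] $\cH_{kI}=\cH_k\otimes\Lambda$ for every scalar-valued kernel $k$.
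\end{description}

For a tuple $\bB=(B_1,\ldots,B_m)$ in $\cL_+(\Lambda)$, we call (\ref{sos}) a {\it $\bB$-kernel}, or a kernel with $m$ terms, and we set
$$
B:=\sum_{j=1}^mB_j,\qquad \Lambda_j:=\ran B_j^{1/2}.
$$
A kernel $K$ is {\it dominated} if $K\le kI$ for some scalar-valued kernel $k$. It is {\it admissible} if it is dominated and $\cH_K$ is separable.

\begin{prop}\label{dominated}
A kernel that has a refinement of the form (\ref{sos}) is dominated. If $\dim\Lambda<\infty$, then every continuous kernel is dominated. If $X$ is separable, then every dominated kernel is admissible.
\end{prop}
\begin{proof}
If (\ref{sos}) refines $K$, then $K\le G\le(\sum_j\|B_j\|k_j)I$. Next let $e_1,\ldots,e_n$ be an orthonormal basis of $\Lambda$. By (K1) and (K2), each component $(f(\cdot),e_p)$ of $f\in\cH_K$ lies in $\cH_{\tr K}$ with norm at most $\|f\|_{\cH_K}$. Hence $K\le n(\tr K)I$. Finally, if $X$ is separable then so is $\cH_k\otimes\Lambda$. The adjoint of the inclusion of $\cH_K$ in this space has dense range, so $\cH_K$ is separable.
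\end{proof}

The assumption that $X$ is infinite cannot be dropped. On a finite set, a strictly positive-definite matrix-valued kernel has no refinement other than itself (\cite{XZZ}, Proposition 6.2).

A linear map $\Phi$ on $\cL(\Lambda)$ is {\it completely positive} if its entrywise action $\id\otimes\Phi$ preserves the positivity of operator matrices of every size. Then $\|\Phi\|=\|\Phi(I)\|$, and $\Phi\circ K$ is a kernel whenever $K$ is. We need four further facts, all of which can be found in \cite{Paulsen}.
\begin{description}
\item[(P1)] A linear map $\Phi$ from $\cL(\Lambda)$ to the $s\times s$ matrices is completely positive if and only if the functional $[Y_{pq}]\mapsto\sum_{p,q=1}^s\Phi(Y_{pq})_{pq}$ is positive.
\item[(P2)] A bounded sequence of completely positive maps on $\cL(\Lambda)$ has a subnet converging pointwise, in the weak operator topology, to a completely positive map.
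\item[(P3)] (Stinespring) Every completely positive map on $\cL(\Lambda)$ has the form $W^*\pi(\cdot)W$, where $\pi$ is a unital $*$-representation and $W$ is bounded.
\item[(P4)] (Choi, Kraus) If $\dim\Lambda<\infty$, it has the form $Y\mapsto\sum_lC_lYC_l^*$ with finitely many $C_l\in\cL(\Lambda)$.
\end{description}

\section{Characterization of the Coefficients}

Denote by $\cP(\bB)$ the set of completely positive maps $\Phi:\cL(\Lambda)\to\cL(\Lambda)$ such that
$$
\Phi(B_j)\le B_j,\quad j\in\bN_m.
$$
We call $\bB$ {\it rigid} if every member of $\cP(\bB)$ is a scalar multiple of the identity map. The goal of this section is to show that rigidity is exactly what allows $\bB$-kernels to refine all admissible kernels.

\subsection{Rigid tuples and test kernels}

In the first lemma an empty sum is $0$ and an empty intersection is $\Lambda$.

\begin{lemma}\label{rigid}
Let $\bB$ be rigid.
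\begin{description}
\item[(1)] For every $E\subseteq\bN_m$, either $\sum_{j\in E}B_j$ is invertible or $\bigcap_{j\notin E}\Lambda_j=\{0\}$. In particular, $B$ is invertible.
\item[(2)] The family $\Lambda_1,\ldots,\Lambda_m$ is transitive: every $C\in\cL(\Lambda)$ with $C\Lambda_j\subseteq\Lambda_j$ for all $j$ is scalar.
\end{description}
Conversely, if $\dim\Lambda<\infty$, then every tuple satisfying (2) is rigid.
\end{lemma}
\begin{proof}
Suppose that both alternatives in (1) fail. There are unit vectors on which the quadratic form of $\sum_{j\in E}B_j$ tends to zero. A weak$^*$ cluster point of their vector states is a state $\tau$ on $\cL(\Lambda)$ with $\tau(B_j)=0$ for $j\in E$. Take $\xi\ne0$ in $\bigcap_{j\notin E}\Lambda_j$. For $j\notin E$, the operator $\xi\xi^*$ is bounded above by a multiple of $B_j$. Thus $Y\mapsto\epsilon\tau(Y)\xi\xi^*$ belongs to $\cP(\bB)$ for small $\epsilon>0$. Its range is one-dimensional, which contradicts rigidity.

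By the range inclusion theorem of Douglas \cite{Douglas}, $C\Lambda_j\subseteq\Lambda_j$ if and only if $CB_jC^*$ is bounded above by a multiple of $B_j$. For $C$ as in (2), the map $Y\mapsto\epsilon CYC^*$ therefore lies in $\cP(\bB)$ for small $\epsilon>0$. By rigidity $(C\xi)(C\xi)^*$ is a multiple of $\xi\xi^*$ for every $\xi$, so $C$ is scalar. For the converse, write $\Phi\in\cP(\bB)$ as in (P4). Then $C_lB_jC_l^*\le B_j$ for all $j$, and (2) makes each $C_l$ scalar.
\end{proof}

An infinite metric space contains a sequence of pairwise disjoint nonempty open sets. We may thus fix nonzero continuous functions $\psi_i:X\to[0,2^{-i}]$ with $\psi_i\psi_l=0$ for $i\ne l$. To a bounded sequence, finite or infinite, of invertible operators $T_i\in\cL_+(\Lambda)$ we attach the {\it test kernel}
\begin{equation}\label{test}
K(x,y):=\sum_i\psi_i(x)\psi_i(y)T_i.
\end{equation}
By (K1), its RKHS consists of the functions $\sum_i\psi_i\xi_i$ whose squared norm $\sum_i(T_i^{-1}\xi_i,\xi_i)$ is finite. It is dominated by a multiple of $\sum_i\psi_i(x)\psi_i(y)$, so it is admissible.

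\begin{lemma}\label{testlemma}
If a $\bB$-kernel refines (\ref{test}), then $\Phi(T_i)\le T_i$ for all $i$ and all $\Phi\in\cP(\bB)$.
\end{lemma}
\begin{proof}
Let $G$ be the refinement, $S:=\Phi(T_i)$, and $L(x,y):=\psi_i(x)\psi_i(y)S$. Then
$$
L\le\Phi\circ K\le\Phi\circ G=\sum_j\Phi(B_j)k_j\le G.
$$
For $\xi\in\Lambda$, the function $\psi_iS\xi$ has squared norm $(S\xi,\xi)$ in $\cH_L$. Its squared norm in $\cH_K$, and hence in $\cH_G$, is $(T_i^{-1}S\xi,S\xi)$. By (K2), $ST_i^{-1}S\le S$. The positive operator $Y:=T_i^{-1/2}ST_i^{-1/2}$ thus satisfies $Y^2\le Y$, whence $Y\le I$.
\end{proof}

Let $K_*$ be the test kernel for which the $T_i$ enumerate the operators
\begin{equation}\label{family}
ee^*+s^{-1}I,\qquad I-ee^*+s^{-1}I,
\end{equation}
where $s\in\bN$ and $e$ runs through a countable dense subset of the unit sphere of $\Lambda$. This kernel does not depend on $\bB$.

\subsection{Norms induced by $\bB$-kernels}

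In this subsection $\bB$ is any tuple for which $B$ is invertible. For $N\in\bN$ set
$$
\cC_N:=\Bigl\{\sum_{j=1}^mA_j\otimes B_j:\ A_j\in\cL_+(\bC^N)\mbox{ invertible}\Bigr\}.
$$
Its members are invertible positive operators on $\bC^N\otimes\Lambda$. For a Hilbert space $V$, set
$$
\cE(V):=\{(\Gamma\otimes I)^*M^{-1}(\Gamma\otimes I):\ N\in\bN,\ M\in\cC_N,\ \Gamma:V\to\bC^N\mbox{ bounded and linear}\}.
$$
Taking block diagonal matrices $A_j$ shows that $\cE(V)$ is a convex cone of positive operators on $V\otimes\Lambda$. Also, if $Q\in\cE(V')$ and $\Gamma:V\to V'$ is bounded, then $(\Gamma\otimes I)^*Q(\Gamma\otimes I)\in\cE(V)$.

We shall show that countable sums from $\cE(\cH_k)$ give restrictions of the norms of $\bB$-kernels. This requires functions lying outside $\cH_k$, which an infinite input space supplies.

\begin{lemma}\label{room}
For every scalar-valued kernel $k$ there are continuous real functions $h_r$ on $X$, $r\in\bN$, with the following properties. At each point at most one of them is nonzero. A sum $\sum_rc_rh_r$ with $c_r\in\bC$ belongs to $\cH_k$ only if all $c_r$ vanish. If $X$ is not discrete, each $h_r$ is bounded.
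\end{lemma}
\begin{proof}
If $X$ is discrete, choose distinct points $x_{r,s}$, $r,s\in\bN$. Let $h_r(x_{r,s}):=s(1+k(x_{r,s},x_{r,s})^{1/2})$, and let $h_r$ vanish elsewhere. If $g=\sum_rc_rh_r\in\cH_k$, the bound $|g(x)|\le\|g\|k(x,x)^{1/2}$ gives $s|c_r|\le\|g\|$ for all $s$, so $c_r=0$.

Otherwise let $x_0$ be a non-isolated point. By the continuity of $k$, there are points $x_t$, $t\in\bN$, whose distances $d_t$ to $x_0$ satisfy $0<d_{t+1}\le d_t/3$ and for which $\|k(x_t,\cdot)-k(x_0,\cdot)\|_{\cH_k}\le4^{-t}$. The functions $b_t:=\max\{0,1-2\,{\rm dist}(\cdot,x_t)/d_t\}$ are positive on pairwise disjoint balls that miss $x_0$. Partition $\bN$ into infinite sets $I_r$ and put $h_r:=\sum_{t\in I_r}2^{-t}b_t$. If $g=\sum_rc_rh_r\in\cH_k$, then
$$
2^{-t}|c_r|=|g(x_t)-g(x_0)|\le4^{-t}\|g\|,\quad t\in I_r,
$$
and again $c_r=0$.
\end{proof}

\begin{lemma}\label{realization}
Let $V=\cH_k$, $c>0$, and $Q_i\in\cE(V)$ for $i\in\bN$. There is a $\bB$-kernel $G$ such that every $f\in V\otimes\Lambda$ for which
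\begin{equation}\label{form}
c((I\otimes B^{-1})f,f)+\sum_{i=1}^\infty(Q_if,f)
\end{equation}
is finite belongs to $\cH_G$, with $\|f\|_{\cH_G}^2$ equal to (\ref{form}).
\end{lemma}
\begin{proof}
Write $Q_i=(\Gamma_i\otimes I)^*M_i^{-1}(\Gamma_i\otimes I)$ with $M_i=\sum_jA_{ij}\otimes B_j\in\cC_{N_i}$. Divide the functions of Lemma \ref{room} into consecutive groups of sizes $N_i$. Regard the $i$-th group as a row vector $\bh_i(x):\bC^{N_i}\to\bC$. If $X$ is not discrete, multiply each group by a positive constant so that
\begin{equation}\label{scaling}
\sup_{x\in X}\|\bh_i(x)\|\Bigl(\|\Gamma_i\|+\sum_j\|A_{ij}\|^{1/2}\Bigr)\le2^{-i}.
\end{equation}
Let $\cW$ be the Hilbert space of all $w=(f,u_1,u_2,\ldots)$, with $f\in V\otimes\Lambda$ and $u_i\in\bC^{N_i}\otimes\Lambda$, such that
$$
\|w\|_\cW^2:=c((I\otimes B^{-1})f,f)+\sum_i(M_i^{-1}u_i,u_i)<\infty.
$$
Define
\begin{equation}\label{feature}
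(Jw)(x):=f(x)+\sum_i(\bh_i(x)\otimes I)\bigl(u_i-(\Gamma_i\otimes I)f\bigr).
\end{equation}
For each $x$ the sum has at most one nonzero term, so $J_x$ is bounded.

Suppose that $Jw=0$. Take the inner product of (\ref{feature}) with an arbitrary $\xi\in\Lambda$. Since $(f(\cdot),\xi)\in\cH_k$, Lemma \ref{room} shows that the coefficient of every $h_r$ vanishes. Hence $u_i=(\Gamma_i\otimes I)f$ for all $i$. It follows that $f=0$ and $w=0$. By (K1), $J$ is an isometry onto the RKHS of $G(x,y):=J_yJ_x^*$.

To compute $G$, introduce the bounded functionals $a(x):=\delta_x-\sum_i\bh_i(x)\Gamma_i$ on $V$. We have $J_xw=(a(x)\otimes I)f+\sum_i(\bh_i(x)\otimes I)u_i$. Taking the adjoint with respect to the inner product of $\cW$, we get
$$
G(x,y)=c^{-1}a(y)a(x)^*B+\sum_i(\bh_i(y)\otimes I)M_i(\bh_i(x)\otimes I)^*=\sum_{j=1}^mB_jk_j(x,y),
$$
where
\begin{equation}\label{kj}
k_j(x,y):=c^{-1}a(y)a(x)^*+\sum_i\bh_i(y)A_{ij}\bh_i(x)^*.
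\end{equation}
Each $k_j$ is positive-definite. It is continuous by (\ref{scaling}) and the norm continuity of $x\mapsto\delta_x$, or trivially if $X$ is discrete. Thus $G$ is a $\bB$-kernel.

If (\ref{form}) is finite, choose $u_i:=(\Gamma_i\otimes I)f$. Then $Jw=f$, and $\|w\|_\cW^2$ equals (\ref{form}).
\end{proof}

It remains to find out how large the cones $\cE(V)$ are. Fix an orthonormal basis $e_1,e_2,\ldots$ of $\Lambda$, and let $\varepsilon_p$ be the standard basis vectors of $\bC^N$. For finite $N\le\dim\Lambda$, $\sigma>0$, and a completely positive map $\Phi$, put
$$
\omega_N:=\sum_{p=1}^N\varepsilon_p\otimes e_p,\qquad\Omega_N:=\omega_N\omega_N^*,\qquad
\beta_{N,\sigma}(\Phi):=\bigl((\id\otimes\Phi)((\Omega_N+\sigma I)^{-1})\,\omega_N,\omega_N\bigr).
$$
Since $\Omega_N\omega_N=N\omega_N$, the identity map has
\begin{equation}\label{betaid}
\beta_{N,\sigma}(\id)=\frac N{N+\sigma}<1.
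\end{equation}

\begin{lemma}\label{duality}
If $\beta_{N,\sigma}(\Phi)<1$ for all $\Phi\in\cP(\bB)$, then there is $Q\in\cE(\bC^N)$ with
\begin{equation}\label{sandwich}
\Omega_N\le Q\le\Omega_N+\sigma I.
\end{equation}
\end{lemma}
\begin{proof}
Let $T:=(\Omega_N+\sigma I)^{-1}$. For finite $s$ with $N\le s\le\dim\Lambda$, regard $\bC^N$ as a subspace of $\bC^s$, and let $T^{(s)}:=T\oplus0$ on $\bC^s\otimes\Lambda$. On the self-adjoint operators on this space define
$$
\varphi_s(Y):=\inf\{(M\omega_s,\omega_s):\ M\in\cC_s,\ M\ge Y\}.
$$
Since $tI\otimes B\in\cC_s$ for all $t>0$, this is a finite sublinear functional that vanishes when $Y\le0$. We claim that $\varphi_s(T^{(s)})<1$ for some $s$.

By the Hahn-Banach theorem there is a real-linear functional $\lambda_s\le\varphi_s$ with $\lambda_s(T^{(s)})=\varphi_s(T^{(s)})$. It is positive, because $\lambda_s(-Y)\le0$ for $Y\ge0$. Extend it complex-linearly. Let $P_s$ be the orthogonal projection onto the span of $e_1,\ldots,e_s$. Define $\Phi_s(Y)=P_s\Phi_s(Y)P_s$ by
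$$
(\Phi_s(Y)e_q,e_p):=\lambda_s(\varepsilon_p\varepsilon_q^*\otimes Y),\quad p,q\in\bN_s,\ Y\in\cL(\Lambda).
$$
By (P1), $\Phi_s$ is completely positive. Moreover, $\lambda_s(Z)=((\id\otimes\Phi_s)(Z)\omega_s,\omega_s)$ for all $Z$, so that
\begin{equation}\label{value}
\beta_{N,\sigma}(\Phi_s)=\varphi_s(T^{(s)}).
\end{equation}
Given $\xi=\sum_{q\le s}a_qe_q$, let $A$ be the positive matrix $[\overline{a_p}a_q]_{p,q}$. As $A\otimes B_j+tI\otimes B\in\cC_s$ for every $t>0$,
$$
(\Phi_s(B_j)\xi,\xi)=\lambda_s(A\otimes B_j)\le\varphi_s(A\otimes B_j)\le((A\otimes B_j)\omega_s,\omega_s)=(B_j\xi,\xi).
$$
Thus $\Phi_s(B_j)\le P_sB_jP_s$. If $\dim\Lambda=n<\infty$, then $\Phi_n\in\cP(\bB)$, and (\ref{value}) proves the claim. If $\dim\Lambda=\infty$, note that $\|\Phi_s(I)\|\le\|B^{-1}\|\|B\|$. By (P2), a subnet of $(\Phi_s)$ converges to some $\Phi$, which lies in $\cP(\bB)$ because $P_s\to I$ strongly. The number $\beta_{N,\sigma}(\Phi_s)$ is a finite sum of matrix coefficients of $\Phi_s$ at fixed operators. Along the subnet it converges to $\beta_{N,\sigma}(\Phi)<1$, and the claim again follows from (\ref{value}).

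Choose accordingly $M\in\cC_s$ with $M\ge T^{(s)}$ and $(M\omega_s,\omega_s)<1$. Let $Q\in\cE(\bC^N)$ be the compression of $M^{-1}$ to $\bC^N\otimes\Lambda$. For $f$ in this subspace, the Cauchy-Schwarz inequality gives
$$
|(f,\omega_N)|^2=|(f,\omega_s)|^2\le(M^{-1}f,f)(M\omega_s,\omega_s)\le(Qf,f).
$$
In the other direction, with suprema over $u\in\bC^s\otimes\Lambda$,
$$
(Qf,f)=\sup_u\{2\,{\rm Re}(f,u)-(Mu,u)\}\le\sup_u\{2\,{\rm Re}(f,u)-(T^{(s)}u,u)\}=(T^{-1}f,f).
$$
These are the two inequalities in (\ref{sandwich}).
\end{proof}

\subsection{The characterization}

Lemma \ref{duality} yields only approximations. They become an exact identity of norms when each error is corrected by the later terms of the series (\ref{form}).

\begin{theorem}\label{characterization}
For a tuple $\bB$ in $\cL_+(\Lambda)$ the following are equivalent:
\begin{description}
\item[(1)] every admissible kernel on $X$ is refined by a $\bB$-kernel;
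\item[(2)] the kernel $K_*$ is refined by a $\bB$-kernel;
\item[(3)] $\bB$ is rigid.
\end{description}
If $\dim\Lambda<\infty$, they hold if and only if the ranges of $B_1,\ldots,B_m$ form a transitive family.
\end{theorem}
\begin{proof}
The last statement is contained in Lemma \ref{rigid}, and (1) implies (2) since $K_*$ is admissible.

Assume (2), and let $\Phi\in\cP(\bB)$. By Lemma \ref{testlemma} and norm continuity,
$$
\Phi(ee^*)\le ee^*,\qquad\Phi(I-ee^*)\le I-ee^*
$$
for every unit vector $e$. Hence $\Phi(ee^*)=c_eee^*$ for some $c_e\ge0$, and $\Phi(I-ee^*)e=0$. So $\Phi(I)e=c_ee$ for every $e$, which forces $c_e$ to be a constant $c$. The positive functional $\tau(Y):=(\Phi(Y)e,e)$ vanishes on $I-ee^*$. By the Cauchy-Schwarz inequality for $\tau$,
$$
(\Phi(Y)e,e)=\tau(ee^*Yee^*)=c(Ye,e),\quad Y\in\cL(\Lambda).
$$
As $e$ is arbitrary, $\Phi=c\,\id$. This proves (3).

Assume (3). By Lemma \ref{rigid}, $B$ is invertible, so every member of $\cP(\bB)$ is $c\,\id$ with $0\le c\le1$. By (\ref{betaid}) and Lemma \ref{duality}, each $\Omega_N$ lies in the norm closure of $\cE(\bC^N)$.

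Let $K\ne0$ be admissible, with $K\le kI$. Put $V:=\cH_k$, and let $\iota:\cH_K\to V\otimes\Lambda$ be the contractive inclusion. For $g=\sum_{p\le N}g_p\otimes e_p\in V\otimes\Lambda$, define $\Gamma:V\to\bC^N$ by $\Gamma^*\varepsilon_p=g_p$. Then
\begin{equation}\label{rankone}
gg^*=(\Gamma\otimes I)^*\Omega_N(\Gamma\otimes I),
\end{equation}
so $gg^*$ lies in the norm closure of $\cE(V)$. Such vectors $g$ are dense in $V\otimes\Lambda$, and $\iota^*$ has dense range because $\iota$ is injective. Consequently, the norm closure of the convex cone $\iota^*\cE(V)\iota$ contains every positive operator of finite rank on $\cH_K$.

Choose finite-dimensional subspaces $H_1\subseteq H_2\subseteq\cdots$ with dense union in $\cH_K$. With $c:=1/(2\|B^{-1}\|)$, set
$$
R_1:=I-c\,\iota^*(I\otimes B^{-1})\iota\ge\tfrac12I.
$$
Suppose that an invertible positive operator $R_i$ on $\cH_K$ has been constructed. Let $\Pi_i$ be the orthogonal projection onto $R_i^{1/2}H_i$, and let $F_i:=R_i^{1/2}\Pi_iR_i^{1/2}$. This operator has finite rank, satisfies $0\le F_i\le R_i$, and agrees with $R_i$ on $H_i$. Choose $Q_i\in\cE(V)$ with $\|\iota^*Q_i\iota-\frac12F_i\|\le1/(4\|R_i^{-1}\|)$. Then
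$$
\tfrac12F_i-\tfrac14R_i\le\iota^*Q_i\iota\le\tfrac12F_i+\tfrac14R_i.
$$
The remainder $R_{i+1}:=R_i-\iota^*Q_i\iota$ therefore satisfies
$$
\tfrac14R_i\le R_{i+1}\le R_i,\qquad(R_{i+1}f,f)\le\tfrac34(R_if,f)\ \mbox{ for }f\in H_i.
$$
In particular it is invertible, and the construction continues. We have $(R_if,f)\to0$ on the union of the subspaces $H_l$, and hence on all of $\cH_K$ since $0\le R_i\le I$. This says that (\ref{form}) equals $\|f\|_{\cH_K}^2$ for every $f\in\cH_K$. The $\bB$-kernel given by Lemma \ref{realization} thus refines $K$.
\end{proof}

\section{The Number of Terms}

By Theorem \ref{characterization}, the number of terms needed in the worst case is the least length of a rigid tuple. This is so even if the coefficients may depend on the kernel, because $K_*$ tests all tuples. We begin with the lower bound.

\begin{prop}\label{triples}
If $(B_1,B_2,B_3)$ is rigid, then $\dim\Lambda=2$ and each $B_j$ has rank one. No tuple of length less than three is rigid.
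\end{prop}
\begin{proof}
We use part (1) of Lemma \ref{rigid} repeatedly. Suppose that $\Lambda_2\cap\Lambda_3\ne\{0\}$. The choice $E=\{1\}$ shows that $B_1$ is invertible. Then $\Lambda_1\cap\Lambda_2\cap\Lambda_3\ne\{0\}$, which the choice $E=\emptyset$ excludes. By symmetry, any two of the $\Lambda_j$ intersect trivially.

The choice $E=\{1,2\}$ shows that $B_1+B_2$ is invertible unless $B_3=0$. In that case $B_1+B_2=B$ is invertible as well. So $\Lambda_1+\Lambda_2=\Lambda$, and by symmetry any two of the $\Lambda_j$ are algebraic complements.

The bounded map $(u,v)\mapsto B_1^{1/2}u+B_2^{1/2}v$ from $(\ker B_1)^\perp\oplus(\ker B_2)^\perp$ to $\Lambda$ is now bijective. By the open mapping theorem $\Lambda_1$ and $\Lambda_2$ are closed, and likewise so is $\Lambda_3$. Hence $\Lambda_3=\{u+Uu:u\in\Lambda_1\}$ for a bounded invertible $U:\Lambda_1\to\Lambda_2$. For any $C\in\cL(\Lambda_1)$, the operator acting as $C$ on $\Lambda_1$ and as $UCU^{-1}$ on $\Lambda_2$ leaves all three subspaces invariant. By part (2) of Lemma \ref{rigid}, $\dim\Lambda_1=1$. The first assertion follows.

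Appending zero operators to a tuple does not change $\cP(\bB)$. A shorter rigid tuple would thus give a rigid triple with a zero entry, which is impossible.
\end{proof}

\begin{prop}\label{quadruples}
There is a rigid quadruple on every $\Lambda$. If $\dim\Lambda=2$, there is a rigid triple.
\end{prop}
\begin{proof}
Suppose first that $\dim\Lambda$ is even or infinite. Write $\Lambda=L\oplus L$, where $L$ has an orthonormal basis $\{e_p:0\le p<r\}$ and $1\le r\le\infty$. Put $E_{pq}:=e_pe_q^*$ and
\begin{equation}\label{shift}
S:=\sum_{1\le q<r}2^{-q}E_{q-1,q}.
\end{equation}
The series converges in norm. Let $B_1,\ldots,B_4$ be the operators whose quadratic forms at $u\oplus v$ are
\begin{equation}\label{fourforms}
\|v\|^2,\qquad\|u\|^2,\qquad\|u-v\|^2,\qquad\|v-Su\|^2+\|E_{00}u\|^2.
\end{equation}
Write $\Phi\in\cP(\bB)$ as $W^*\pi(\cdot)W$ by (P3). Since $\cL(\Lambda)$ is the algebra of $2\times2$ matrices over $\cL(L)$, we may assume that $\pi([Y_{ab}])=[\rho(Y_{ab})]$ on $\cM\oplus\cM$, for a unital $*$-representation $\rho$ of $\cL(L)$ on a Hilbert space $\cM$. The quadratic forms of the $\pi(B_j)$ are then (\ref{fourforms}), with $\rho(S)$ and $\rho(E_{00})$ in place of $S$ and $E_{00}$.

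The inequality $\Phi(B_j)\le B_j$ implies that $W$ maps $\ker B_j$ into $\ker\pi(B_j)$. For $j=1,2,3$ this gives $W=W_0\oplus W_0$ with $W_0:L\to\cM$. For $j=4$, applied to $e_p\oplus2^{-p}e_{p-1}$, it gives
\begin{equation}\label{intertwine}
\rho(E_{00})W_0e_p=0,\qquad\rho(S)W_0e_p=2^{-p}W_0e_{p-1},\qquad1\le p<r.
\end{equation}
Consider the vectors $z_{q,p}:=\rho(E_{0q})W_0e_p$, whose norms are at most $\|W_0\|$. Since $E_{0,q-1}S=2^{-q}E_{0q}$, we obtain from (\ref{intertwine}) that
$$
z_{0,p}=0,\qquad z_{q,p}=2^{q-p}z_{q-1,p-1},\qquad1\le p,q<r.
$$
Thus $z_{q,p}=0$ for $q<p$, all $z_{p,p}$ equal one vector $z$, and $z_{p+s,p}=2^{sp}z_{s,0}$. If $r=\infty$, boundedness forces $z_{s,0}=0$ for $s\ge1$. If $r<\infty$, then $E_{0,r-1}S=0$, so (\ref{intertwine}) gives $z_{r-1,p}=0$ for $p\le r-2$, with the same conclusion. In both cases $z_{q,p}=0$ whenever $q\ne p$.

We deduce that $W_0e_p=\rho(E_{p0})z$. For finite $r$ this follows from $I=\sum_qE_{q0}E_{0q}$. For $r=\infty$ the representation $\rho$ need not be normal, and we use instead the norm convergence of (\ref{shift}):
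$$
2^{-p-1}W_0e_p=\rho(S)W_0e_{p+1}=\sum_{q\ge1}2^{-q}\rho(E_{q-1,0})z_{q,p+1}=2^{-p-1}\rho(E_{p0})z.
$$
Since $\rho(E_{00})z=z$, we get for every $Y\in\cL(L)$
$$
(\rho(Y)W_0e_p,W_0e_q)=(\rho(E_{0q}YE_{p0})z,z)=\|z\|^2(Ye_p,e_q).
$$
Therefore $\Phi=\|z\|^2\id$, and the quadruple is rigid. When $r=1$ the operator $B_4$ has not been used, so $(B_1,B_2,B_3)$ is rigid.

Suppose now that $\dim\Lambda=2r+1$ with $r\ge1$. Write $\Lambda=L\oplus L'$, where $L$ has the orthonormal basis $e_0,\ldots,e_r$ and $L'$ is a copy of the span of $e_1,\ldots,e_r$. Define $D:L'\to L$ by $De_p=e_{p-1}$. Let $B_1,\ldots,B_4$ be the orthogonal projections with null spaces
$$
L\oplus0,\qquad0\oplus L',\qquad\{v\oplus v:v\in L'\},\qquad\{Dv\oplus v:v\in L'\}.
$$
An operator leaving these spaces invariant has the form $C\oplus C|_{L'}$, where $CL'\subseteq L'$ and $CD=DC$ on $L'$. The entries $c_{q,p}:=(Ce_p,e_q)$ then satisfy
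$$
c_{0,p}=0,\qquad c_{r,p-1}=0,\qquad c_{q,p}=c_{q-1,p-1},\qquad p,q\in\bN_r,
$$
so $C$ is scalar. Passing to adjoints shows that the ranges of the $B_j$ form a transitive family. By Lemma \ref{rigid}, the quadruple is rigid.
\end{proof}

Combining Propositions \ref{dominated}, \ref{triples} and \ref{quadruples} with Theorem \ref{characterization} answers the question of the introduction.

\begin{theorem}\label{four}
Let $m=3$ if $\dim\Lambda=2$, and $m=4$ if $3\le\dim\Lambda\le\infty$. There are $B_1,\ldots,B_m\in\cL_+(\Lambda)$, depending only on $\Lambda$, such that for every kernel $K$ on $X$ with a separable RKHS the following are equivalent:
\begin{description}
\item[(1)] $K$ is refined by some finite sum of separable kernels;
\item[(2)] $K$ is dominated;
\item[(3)] $K$ is refined by $B_1k_1+\cdots+B_mk_m$ for some scalar-valued kernels $k_1,\ldots,k_m$.
\end{description}
If $\dim\Lambda<\infty$, these conditions hold whenever $K$ is continuous. The number $m$ is optimal: the admissible kernel $K_*$ has no refinement with fewer than $m$ terms, for any choice of coefficients.
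\end{theorem}

\section{Invertible Coefficients}

The finite Hilbert-Schmidt kernels of \cite{XZZ} have invertible coefficients. By Lemma \ref{rigid}, no tuple of invertible operators is rigid. We show in this section that triples of invertible matrices can come arbitrarily close to rigidity, and use this to determine which kernels have a refinement of that type. Throughout the section, $\dim\Lambda=n<\infty$.

\begin{lemma}\label{almost}
For every $\sigma>0$ there is a triple $\bB$ of invertible positive operators for which $\cE(\bC^n)$ contains an operator $Q$ with $\Omega_n\le Q\le\Omega_n+\sigma I$.
\end{lemma}
\begin{proof}
Take three ordered orthonormal bases $(u_{j,1},\ldots,u_{j,n})$, $j\in\bN_3$. The first is $(e_1,\ldots,e_n)$, the second is $(e_n,\ldots,e_1)$, and the third begins with $u:=n^{-1/2}\sum_pe_p$. For $t\in\bN$ let $\bB_t$ consist of
$$
B_{t,j}:=\sum_{p=1}^nt^{-p}u_{j,p}u_{j,p}^*,\quad j\in\bN_3.
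$$
If no $\bB_t$ has the required property, Lemma \ref{duality} provides $\Phi_t\in\cP(\bB_t)$ with $\beta_{n,\sigma}(\Phi_t)\ge1$. Pass to a subsequence along which $\Phi_t/\|\Phi_t\|$ converges to a completely positive map $\Phi$ of norm one. The norms $\|\Phi_t\|$ are bounded away from zero, and $\Phi_t(B_{t,j})\le B_{t,j}$ gives
$$
(\Phi_t(u_{j,p}u_{j,p}^*)u_{j,q},u_{j,q})\le t^{p-q}.
$$
Hence the operators $C_l$ representing $\Phi$ in (P4) satisfy $(C_lu_{j,p},u_{j,q})=0$ for $q>p$. By the first two bases $C_l$ is diagonal, and by the third it has $u$ as an eigenvector. So each $C_l$ is scalar, and $\Phi=\id$.

Every power of $\Phi_t$ maps the invertible operator $B_{t,1}$ below itself. These powers are therefore bounded, and $\Phi_t$ has spectral radius at most one. The spectral radius of $\Phi_t/\|\Phi_t\|$ tends to one, by its continuity in finite dimensions. Thus $\limsup\|\Phi_t\|\le1$. It follows from (\ref{betaid}) that $\limsup\beta_{n,\sigma}(\Phi_t)<1$, a contradiction.
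\end{proof}

\begin{theorem}\label{invertible}
Let $\dim\Lambda<\infty$, and let $K$ be a kernel on $X$ with a separable RKHS. The following are equivalent:
\begin{description}
\item[(1)] $K$ has a refinement (\ref{sos}) with invertible coefficients;
\item[(2)] for some scalar-valued kernel $k$, the set $\cH_K$ is a closed linear subspace of $\cH_{kI}$;
\item[(3)] $K$ has a refinement (\ref{sos}) with invertible coefficients and $m=3$.
\end{description}
There is a kernel satisfying these conditions that has no refinement with two terms, invertible or not.
\end{theorem}
\begin{proof}
Clearly (3) implies (1). Under (1), put $k:=\sum_jk_j$. The refinement $G$ lies between two positive multiples of $kI$. So $\cH_G=\cH_{kI}$ with equivalent norms, and (2) follows.

Assume (2), and put $V:=\cH_k$. By the closed graph and open mapping theorems, the norms of $\cH_K$ and $V\otimes\Lambda$ are equivalent on $\cH_K$. We may take $V$ separable, by passing to the closed span of the components of the functions in $\cH_K$; the kernel of this subspace is again continuous. There is an invertible positive operator $R$ on $V\otimes\Lambda$ with $(Rf,f)=\|f\|_{\cH_K}^2$ for $f\in\cH_K$.

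Take $\bB$ and $Q$ from Lemma \ref{almost}. As $\Omega_n=\sum_{p,q}\varepsilon_p\varepsilon_q^*\otimes e_pe_q^*$, there is a unique linear map $\Theta$ on $\cL(\Lambda)$ with $(\id\otimes\Theta)(\Omega_n)=Q$. It preserves adjoints and tends to the identity as $\sigma\to0$. On operators on $V\otimes\Lambda$, viewed as $n\times n$ matrices over $\cL(V)$, the map $\id\otimes\Theta$ acts by scalar linear combinations of the entries. We can therefore fix $\sigma$ so small that $\Theta$ is invertible and, on these operators,
$$
\|\id\otimes(\Theta^{-1}-\id)\|\le\frac1{2\|R\|\|R^{-1}\|}.
$$
Then choose $c>0$ so small that $R':=R-cI\otimes B^{-1}\ge\frac12R$. The self-adjoint operator $R'':=(\id\otimes\Theta^{-1})(R')$ is within $1/(2\|R^{-1}\|)$ of $R'$, and hence is positive.

Applying $(R'')^{1/2}$ to an orthonormal basis gives vectors $g_i$ with $R''=\sum_ig_ig_i^*$ in the weak operator topology. By (\ref{rankone}), $g_ig_i^*=(\Gamma_i\otimes I)^*\Omega_n(\Gamma_i\otimes I)$ for suitable $\Gamma_i:V\to\bC^n$. Since $\id\otimes\Theta$ is continuous in that topology,
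$$
R=cI\otimes B^{-1}+(\id\otimes\Theta)(R'')=cI\otimes B^{-1}+\sum_i(\Gamma_i\otimes I)^*Q(\Gamma_i\otimes I).
$$
Each term of the series belongs to $\cE(V)$, and Lemma \ref{realization} yields (3).

For the last assertion, let $K$ be the test kernel with $T_1=I$, $T_2=\sum_pp\,e_pe_p^*$ and $T_3=I+uu^*$, where $u=n^{-1/2}\sum_pe_p$. It satisfies (3), being its own refinement. Suppose that $G=B_1k_1+B_2k_2$ refines it. Then $B=B_1+B_2$ is invertible, because $G(x,x)\ge K(x,x)$ is invertible for some $x$. Choose a non-scalar self-adjoint unitary $U$ commuting with $B^{-1/2}B_1B^{-1/2}$, and let $C:=B^{1/2}UB^{-1/2}$. Then $C^2=I$ and $CB_jC^*=B_j$ for $j=1,2$. Lemma \ref{testlemma} gives $CT_iC^*\le T_i$, and conjugating once more by $C$ gives equality. So $C$ is unitary and commutes with $T_2$ and $T_3$. It is therefore scalar, a contradiction.
\end{proof}

Condition (2) holds for every continuous matrix-valued kernel with a finite-dimensional RKHS, so three terms suffice for such kernels. It fails for ${\rm diag}(k_1,k_2)$ when $\cH_{k_1}$ is a non-closed subspace of $\cH_{k_2}$, as for two Sobolev spaces of different orders. Indeed, (2) would make both norms equivalent on $\cH_{k_1}$ to the norm of $\cH_k$. Singular coefficients are thus unavoidable in Theorem \ref{four}.

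\section{Examples}

\subsection{Coefficients of rank one}

Let $\dim\Lambda=n<\infty$. In a linear model of coregionalization, the number of latent scalar functions is the sum of the ranks $r_j$ of the coefficients. Invariance of $\Lambda_j$ imposes $r_j(n-r_j)$ linear conditions on an operator. A transitive family therefore satisfies
$$
n^2-1\le\sum_jr_j(n-r_j)\le(n-1)\sum_jr_j.
$$
By Theorem \ref{characterization}, refining $K_*$ takes at least $n+1$ latent functions. This number is attained by a closed formula.

Let $K$ be admissible with $K\le kI$, and let $f_i=\sum_{p=1}^nf_{ip}e_p$ run through an orthonormal basis of $\cH_K$. Put $e_0:=-\sum_{p=1}^ne_p$ and $f_{i0}:=0$. Take the $h_i$ from Lemma \ref{room}, scaled so that $|h_i|\le2^{-i}$ if $X$ is not discrete. Then $K$ is refined by
$$
G(x,y):=\sum_{p=0}^ne_pe_p^*\,k_p(x,y),\qquad k_p(x,y):=(n+1)\sum_i\overline{(f_{ip}+h_i)(x)}\,(f_{ip}+h_i)(y).
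$$
To see this, apply (K1) to $Jc:=\sum_{i,p}c_{ip}(f_{ip}+h_i)e_p$, with $\|c\|^2:=(n+1)^{-1}\sum_{i,p}|c_{ip}|^2$. By Lemma \ref{room}, $Jc\in\cH_{kI}$ only if $\sum_pc_{ip}e_p=0$ for all $i$, that is, only if $c_{ip}=c_i$ does not depend on $p$. For such arrays, $Jc=\sum_ic_if_i$ and $\|c\|^2=\sum_i|c_i|^2$. Hence $J$ is injective, and $\cH_G$ contains $\cH_K$ isometrically.

\subsection{Smooth kernels}

The auxiliary functions $h_r$ have to lie outside $\cH_k$, but they need not be rough.

\begin{prop}
Let $X$ be an open subset of $\bR^d$, let $K\le kI$ with $k\in C^\infty(X\times X)$, and let $\bB$ be rigid. Then $K$ is refined by a $\bB$-kernel with all $k_j\in C^\infty(X\times X)$.
\end{prop}
\begin{proof}
The map $x\mapsto\delta_x$ into the dual of $\cH_k$ is infinitely differentiable. Choose disjoint balls in $X$ with centers $x_r$, and constants with $|\partial^\alpha g(x_r)|\le C_{r,\alpha}\|g\|$ for $g\in\cH_k$. By Borel's lemma there is a smooth real function $h_r$, compactly supported in the $r$-th ball, with $\partial^\alpha h_r(x_r)=|\alpha|(1+C_{r,\alpha})$ for all $\alpha$. These functions have the properties listed in Lemma \ref{room}. Use them in Lemma \ref{realization}, and impose (\ref{scaling}) on all derivatives of $\bh_i$ of order at most $i$. The series defining $a(x)$ and (\ref{kj}) then converge uniformly together with all their derivatives.
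\end{proof}

\subsection{Translation invariant kernels}

Consider on $\bR^d$ the kernels
\begin{equation}\label{bochner}
K(x,y)=\int_{\bR^d}e^{i(x-y)\cdot t}d\mu(t),
\end{equation}
where $\mu$ is an $\cL_+(\Lambda)$-valued Borel measure whose variation $|\mu|$ is finite. This class includes the translation invariant kernels and the Hessian kernels studied in \cite{XZZ}. Since $|\mu|I-\mu$ is a positive measure, $K$ is dominated by the scalar-valued kernel with measure $|\mu|$. By Theorem \ref{four}, each of these kernels has a continuous refinement with four terms, also when $\Lambda$ is infinite-dimensional. In general translation invariance has to be given up, however many terms are allowed.

\begin{prop}
There is a kernel (\ref{bochner}) that has no refinement (\ref{sos}) in which all $k_j$ are translation invariant.
\end{prop}
\begin{proof}
For a kernel (\ref{bochner}) and $t\in\bR^d$, let $K_t(x,y):=e^{i(x-y)\cdot t}\mu(\{t\})$. Let $Z_t$ be the space of functions $y\mapsto e^{-iy\cdot t}\xi$, $\xi\in\Lambda$, which contains $\cH_{K_t}$. The kernel $K-K_t$ is dominated by a scalar-valued kernel whose measure has no atom at $t$. The components of the functions in $\cH_{K-K_t}$ are thus Fourier transforms of measures with no atom at $t$, so $\cH_{K-K_t}\cap Z_t=\{0\}$. By (K1), $\cH_K$ is the orthogonal sum of $\cH_{K_t}$ and $\cH_{K-K_t}$. Hence $\cH_K\cap Z_t=\cH_{K_t}$ isometrically.

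Now let $\mu$ have the masses $2^{-l}T_l$ at distinct points $t_l$, where the $T_l$ enumerate (\ref{family}). Suppose that $G=\sum_jB_jk_j$ refines $K$, with $k_j$ translation invariant, and let $\nu_j$ be the measure of $k_j$ given by Bochner's theorem. Since $T_l$ is invertible, $Z_{t_l}\subseteq\cH_K$. The first paragraph, applied to $K$ and to $G$, gives $K_{t_l}=G_{t_l}$, that is,
$$
2^{-l}T_l=\sum_j\nu_j(\{t_l\})B_j.
$$
The convex cone generated by $B_1,\ldots,B_m$ is closed. It contains every $T_l$, and hence every $ee^*$. For each unit vector $e$, some $B_j$ must then be a positive multiple of $ee^*$. Finitely many operators cannot meet this requirement.
\end{proof}

\section{Conclusion}

On an infinite input space, every separable vector-valued RKHS that is contractively contained in some $\cH_k\otimes\Lambda$ is isometrically contained in the RKHS of a sum of four separable kernels. The tuples of coefficients that achieve this for all such spaces are exactly the rigid ones. Their least length is three for two tasks, and four for any larger number of tasks, finite or infinite. With invertible coefficients and finitely many tasks, one obtains exactly the closed subspaces of the spaces $\cH_k\otimes\Lambda$ under equivalent Hilbert norms, and three terms are then optimal.

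These are statements about representation. The scalar-valued kernels in the refinement depend on $K$, and we make no claim that they are cheaper to evaluate. It remains to find the least number of terms for an individual kernel, and to describe the kernels that admit invertible coefficients when the output space is infinite-dimensional.

\end{document}
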